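# Minimax-Optimal Corruption-Tolerant Q-learning from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider model-free learning in a discounted Markov decision process (MDP) from asynchronous, heavy-tailed, adversarially contaminated data. We give a one-pass algorithm with nearly linear memory, and a lower bound that matches its error up to logarithmic factors. The dependence on the effective horizon $H$ drops from the best known $H^{5/2}$ to the optimal $H^{3/2}$. Along a single trajectory, the mixing time enters only through an additive burn-in, whose length is also nearly optimal. To our knowledge, this guarantee is new for model-free learning even without corruption. The main new ingredient is a system of local clocks, kept in step by a learned commute-time metric.

## 1. Introduction

A reinforcement learning agent knows its environment only through feedback, and feedback can be faulty or forged. Maity and Mitra [1] asked how well the optimal state-action value function $Q^*$ can be learned from $T$ asynchronous samples when each reward is replaced by an arbitrary value with probability $\varepsilon_R$. In [2], they sharpened their answer for i.i.d. data and also allowed next states to be replaced, with probability $\varepsilon_P$.

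Let $H=1/(1-\gamma)$, let $\lambda$ be the smallest visitation probability, and let $\tau$ be the mixing time. Let $\bar R$ and $\bar\sigma$ bound the reward means and standard deviations, and put $\tilde\sigma=\max\{\bar R,\bar\sigma\}$. Without logarithms, the error bounds compare as follows.

| | Data | Statistical error | Corruption error |
|---|---|---|---|
| [1] | i.i.d. or Markov | $\tilde\sigma H^{5/2}\sqrt{\tau/(\lambda^3T)}$ | $\bar\sigma H\sqrt{\varepsilon_R}/\lambda$ |
| [2] | i.i.d. | $\tilde\sigma H^{5/2}/\sqrt{\lambda T}$ | $\bar\sigma H\sqrt{\varepsilon_R}+\tilde\sigma H^2\varepsilon_P$ |
| Theorem 1 | i.i.d. or Markov | $(\bar RH^{3/2}+\bar\sigma H)/\sqrt{\lambda T}$ | $\bar\sigma H\sqrt{\varepsilon_R}+\bar RH^2\varepsilon_P$ |

(The Markov bound of [1] has a slightly larger power of $\tilde\sigma$.) The lower bound in [1] covers only the term $\bar\sigma H\sqrt{\varepsilon_R}$. This leaves two questions. *What is the best possible error? Can it be attained along one trajectory, without storing the data or a transition model?* Our contributions are the following.

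- **Optimal Finite-Time Rates.** Theorem 1 gives the last row of the table, for estimating $Q^*$ and for learning a policy. The algorithm stores $\tilde O(|\mathcal S||\mathcal A|)$ numbers.

- **Additive Burn-In.** The bound holds once $T\ge\tilde O((H+\tau)/\lambda)$. An algorithm that waits to see every pair in each of $H$ iterations pays $H\tau/\lambda$ instead.

- **Adaptivity.** The algorithm does not know $\lambda,\tau,\bar R$ or $\varepsilon_P$, and it needs only one of $\varepsilon_R$ and $\bar\sigma$. When $\bar\sigma$ is known, this answers the question of adapting to $\varepsilon_R$ and $\lambda$ raised in [1, Remark 1].

- **Fundamental Lower Bound.** Theorem 2 shows that all four error terms and both burn-in terms are necessary.

**Related Work.** The closest results beyond [1, 2] concern clean rewards in $[0,1]$ and a target accuracy $\epsilon$. On a single trajectory, variance-reduced Q-learning needs $\tilde O(H^3/(\lambda\min\{1,\epsilon^2\})+H\tau/\lambda)$ samples [3]. Peng [4] proved that plain Q-learning needs $\tilde O(H^4/(\lambda\epsilon^2)+\tau/\lambda)$ samples for $\epsilon\le1$, and more precisely that $\tau/\lambda$ can be replaced by a hitting time. Theorem 1 gives
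$$\tilde O\Big(\frac{H^3}{\lambda\epsilon^2}+\frac{\tau}{\lambda}\Big)\qquad\text{for all }0<\epsilon\le H .$$

With a generative model, the optimal rate was obtained in nearly linear memory for $\epsilon\le\sqrt H$ in [5], and for all $\epsilon<H$ in [6]. We claim no novelty for that case. A learner that stores the empirical kernel, at a cost of up to $|\mathcal S|^2|\mathcal A|$ numbers, can handle reward corruption by combining a robust mean with the model-based results of [7, 8]. Appendix A lists the techniques we borrow.

## 2. Background and Problem Formulation

Consider a finite MDP with pairs $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$, transition laws $P_x$, and discount factor $\gamma\in(0,1)$. The clean reward at $x$ has mean $R(x)\in[-\bar R,\bar R]$ and variance at most $\bar\sigma^2$. We write $V^\mu$ for the value of a policy $\mu$, and $V^*,Q^*$ for the optimal values. We put $P_xf=\sum_uP_x(u)f(u)$. Unlabelled norms are sup norms.

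Actions are drawn from a behavior policy $\mu$ that gives every action positive probability.

**Assumption 1.** The state chain induced by $\mu$ is irreducible and aperiodic.

Let $\pi$ be its stationary law, $\lambda(s,a)=\pi(s)\mu(a|s)$, and $\lambda=\min_x\lambda(x)$.

**Adversarially Corrupted Observation Model.** At time $t$, the learner sees $x_t=(s_t,a_t)$, a reward $y_t$, and a next state $s'_t$. The reward is a fresh clean draw, which is replaced by an arbitrary number when an independent coin of bias $\varepsilon_R$ lands heads. We treat two sampling models.

- **(I)** The states $s_t$ are i.i.d. with law $\pi$. The state $s'_t$ is a fresh draw from $P_{x_t}$, which is replaced by an arbitrary state with probability $\varepsilon_P$.
- **(M)** The states form one trajectory with an arbitrary initial law, and $s'_t=s_{t+1}$. The true successor is revealed at the next step, so here $\varepsilon_P=0$.

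Replacements may depend on the whole history. In both models, $\{s_t\}$ is a Markov chain. Call its kernel $M$, and let
$$\tau=\min\{t\ge1:\max_s\|M^t(s,\cdot)-\pi\|_{\rm TV}\le1/4\}.$$
Thus $\tau=1$ under (I).

We assume $\varepsilon_R\le\frac12-\nu$ for a known margin $\nu\in(0,\frac14]$, and that the learner knows either $\varepsilon_R$ or $\bar\sigma$. Dropping a sample if necessary, let $T=2n$.

**Problem 1.** Given $\delta\in(0,1)$ and one pass over the data, output $\hat Q$ and a policy $\hat\mu$ such that $\|\hat Q-Q^*\|$ and $\|V^*-V^{\hat\mu}\|$ are small with probability at least $1-\delta$.

**Challenges.** Value iteration takes about $H$ steps. Dividing the samples among these steps loses powers of $H$, so old samples must be reused without being stored. Moreover, a trajectory may cover $\mathcal X$ far fewer than $H$ times. Different parts of the MDP must therefore advance at different times.

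## 3. Robust Multiscale Q-learning

The algorithm estimates rewards and distances from the first $n$ samples, and plans with the rest. Set
$$\iota=\log(64|\mathcal X|^2T^2/\delta),\qquad J=\lceil2\iota/\nu^2\rceil .$$
Let $N(\cdot)$ count visits in the first half, and let $N_{\min}=\min_xN(x)$.

**Idea 1: Streaming Reward Estimation.** Split the rewards observed at $x$ into consecutive stages $i=0,1,\dots$. Stage $i$ consists of $J$ blocks of $4^i$ samples, and $m_i$ is the median of its block averages. Call stage $i$ *admissible* if $i=0$ or $4^i\varepsilon_R\le1/4$. Let $b_i=2^{-i}\bar\sigma\sqrt{2/\nu}$.

- If $\varepsilon_R$ is known, $\hat R(x)$ is the median from the last completed admissible stage.
- If only $\bar\sigma$ is known, start with $\hat R(x)=m_0$. After each stage $i\ge1$, replace $\hat R(x)$ by the projection of $m_i$ onto $[\hat R(x)-3b_i,\hat R(x)+3b_i]$.

If no stage is completed, set $\hat R(x)=0$. We plan with $r=(\hat R+\|\hat R\|)/(2\|\hat R\|)\in[0,1]^{\mathcal X}$, taking $r=0$ if $\hat R=0$.

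**Idea 2: Multiscale Tracking under a Speed Limit.** Define
$$\begin{gathered}K=\Big\lfloor\frac{N_{\min}}{240\iota^3}\Big\rfloor,\quad \zeta=\frac{\log T}{K},\quad \eta=4H\zeta,\quad\theta=2\sqrt{\eta\iota},\quad c_k=(1-\zeta)^k,\\ L=\lceil\log_2(H/\eta)\rceil,\qquad\alpha_\ell=2^{-\ell},\qquad w_\ell=4\eta/\alpha_\ell\qquad(0\le\ell\le L).\end{gathered}\tag{1}$$
Starting from $V_0=0$, each state performs $K$ rounds of the update
$$V_{k+1}(s)=V_k(s)+\eta\,\mathrm{clip}_{[-c_k,c_k]}\big(\max_aQ_k(s,a)-V_k(s)\big),\tag{2}$$
where $Q_k(x)$ is an estimate of $r(x)+\gamma P_xV_k$.

To build this estimate, let $(\mathsf E_\ell f)_k=\sum_{j=0}^k\alpha_\ell(1-\alpha_\ell)^{k-j}f_j$ be the running average of a sequence $f$ with step size $\alpha_\ell$. Put
$$W^\ell=\mathsf E_\ell V,\qquad W^{L+1}=0,\qquad F^\ell=q_\ell(V-W^{\ell+1}),\tag{3}$$
where $q_\ell=1/(2-\alpha_\ell)$ for $\ell<L$ and $q_L=1$. We will see that $V=\sum_\ell\mathsf E_\ell F^\ell$ and $\|F^\ell_k\|\le w_\ell$. A table $G^\ell$ tracks the $\ell$-th component, so larger components are averaged over more samples.

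**Idea 3: Local Clocks.** Each pair has a clock $\mathsf k(x)$ that counts its accepted samples. Each state has the clock $\mathsf k(s)=\min_a\mathsf k(s,a)$. The permitted gap between two clocks is set by a learned distance.

Let $\mathcal I$ be the family of dyadic intervals $[j2^h,(j+1)2^h)\cap[0,n)$ with $1\le 2^h\le n$. Give each interval an independent vector $z_I\sim\mathcal N(0,\mathrm{Id}_J/J)$, and set
$$\psi(s)=\frac1{N(s)}\sum_{t<n:\,s_t=s}\ \sum_{I\ni t}z_I,\qquad\rho(s,u)=40\iota N_{\min}\|\psi(s)-\psi(u)\|_2^2.\tag{4}$$
Only the vectors $z_I$ of intervals containing the current time need to be kept.

**Algorithm 1.**

1. From the samples $t<n$, compute $r$, $\psi$ and the parameters (1). Set all clocks, $V_0$ and $G^\ell_{-1}$ to zero.
2. For $t=n,\dots,T-1$, let $x=(s,a)=x_t$, $s'=s'_t$ and $k=\mathsf k(x)$. Accept the sample if $k<K$ and $k\le\mathsf k(u)+\rho(s,u)$ for every state $u$. If it is accepted:
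   - For each $\ell$, put $Z=F^\ell_{\mathsf k(s')}(s')-F^\ell_k(s)$ and
   $$G^\ell_k(x)=(1-\alpha_\ell)G^\ell_{k-1}(x)+\alpha_\ell\,(Z+\theta Z^2/w_\ell).$$
   - Set $Q_k(x)=r(x)+\gamma V_k(s)+\gamma\sum_\ell G^\ell_k(x)$ and $\mathsf k(x)=k+1$.
   - If $\mathsf k(s)$ has become $k+1$, apply (2) and (3) at $s$.
3. Return $\hat Q=\|\hat R\|\,\big(2\,\mathrm{clip}_{[0,H]}(Q_{K-1})-H\big)$ and the policy $\hat\mu$ defined next.

For the policy, let $a_k(s)$ be a maximizing action in (2), and define
$$\Phi^\ell=2q_\ell(V+W^{\ell+1})-\frac{(F^\ell)^2}{w_\ell},\qquad\Psi=3\gamma\theta\sum_\ell\mathsf E_\ell\Phi^\ell,\qquad U=V-\Psi.\tag{5}$$
Let $j(s)$ maximize $U_{j+1}(s)-c_{j+1}H$ over $0\le j<K$, and set $\hat\mu(s)=a_{j(s)}(s)$.

If $K=0$, or $\theta>1/4$, or some clock ends below $K$, the algorithm returns zero and an arbitrary policy.

Since $\rho(s,s)=0$, no pair gets more than one round ahead of its state, and only current values need to be stored. For fixed $\nu$, the memory is $O(|\mathcal X|\iota+\iota^2)$ numbers. The time per sample is $\tilde O(|\mathcal S|+|\mathcal A|)$.

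### 3.1 Main Results

**Theorem 1.** *Suppose Assumption 1 holds. There are constants $C_0,C_1$, depending only on $\nu$, such that the following is true under both (I) and (M). If*
$$T\ge C_0\,\iota^8\,\frac{H+\tau}{\lambda},\tag{6}$$
*then with probability at least $1-\delta$, both $\|\hat Q-Q^*\|$ and $\|V^*-V^{\hat\mu}\|$ are at most*
$$C_1\left(\frac{\iota^{7/2}\bar RH^{3/2}+\iota^{1/2}\bar\sigma H}{\sqrt{\lambda T}}+\bar\sigma H\sqrt{\varepsilon_R}+\bar RH^2\varepsilon_P\right).\tag{7}$$

**Discussion of Theorem 1.** Up to logarithms, the statistical term improves on [1] by a factor of at least $H\sqrt\tau/\lambda$, and on [2] by a factor of at least $H$. The reward noise is multiplied only by $H$, and it does not enter the state-corruption term. The logarithmic powers are larger than those in [1, 2].

**Remark 1.** One of $\varepsilon_R,\bar\sigma$ must be known. Suppose a one-state, one-action MDP shows Bernoulli$(1/4)$ rewards. These could be clean, or they could be contaminated copies of the constant $0$, with $\bar\sigma=0$. In both cases (7) tends to zero as $T\to\infty$, but the values of $Q^*$ differ.

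**Fundamental Lower Bound.** Fix a sampling model. Let $\mathcal H$ contain all instances with the given $\gamma,\bar R,\bar\sigma,\varepsilon_R,\varepsilon_P$, visitation probabilities at least $\lambda$, and, under (M), mixing time at most $\tau$.

**Theorem 2.** *Let $\gamma\ge1/2$ and $\lambda\le1/10$. Under (M), also let $\tau\ge\max\{10,20\lambda H\}$. There is a universal $c>0$ such that, for every $T$ and every estimator, some instance in $\mathcal H$ satisfies*
$$\|\hat Q-Q^*\|\ge c\min\left\{\bar RH,\ \frac{\bar RH^{3/2}+\bar\sigma H}{\sqrt{\lambda T}}+\bar\sigma H\sqrt{\varepsilon_R}+\bar RH^2\varepsilon_P\right\}$$
*with probability at least $1/4$. Under (M) with $T\le\tau/(20\lambda)$, the right side can be replaced by $c\bar RH$.*

**Main Takeaway.** On these classes, no estimator improves on the order of the trivial error $\bar RH$ until $T$ is of order $(H+\tau)/\lambda$. From a polylogarithmic multiple of that time onward, Algorithm 1 is optimal up to logarithms whenever a nontrivial error is achievable. This includes comparison with estimators that have unlimited memory.

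**Proof Sketch of Theorem 1.** The distance $\rho$ approximates $\lambda$ times the commute time. This is large enough that the clocks never stall for long (Lemma 5). It is also small enough that stale values cost little along any policy (Lemma 2). The quadratic term in $G^\ell$ makes $Q_k$ nearly optimistic. Optimism and the speed limit together bound the upward drift of $V_k$ under every action. That bound turns the total bias into a telescoping difference of $\Psi$ (Lemma 8), and comparison arguments finish the proof.

## 4. Conclusion and Future Work

We determined the minimax error of corruption-tolerant asynchronous learning up to logarithms, and attained it in one pass with nearly linear memory. It remains open to reduce the logarithmic powers and the cost of checking the clocks. Under (M), our lower bound does not cover $\tau/\lambda\ll H$. In that regime $V^*$ has small span, and a better rate may be possible.

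## Appendix A. Additional Literature Survey and Standard Results

1. **Value iteration.** Clipping increments to control variance comes from [5]. Recording a policy along monotone iterates comes from [9]. Lemma 8 is a form of the total-variance argument of [7], and a quadratic potential for it appears in [4]. The algorithm of [6] also uses logarithmically many numbers per pair, and we make no priority claim for multiscale tracking under synchronous sampling.

2. **Markov chains.** Paying for hitting times with a potential is an idea of Peng [4]. Lemma 2 adapts it to commute times, using the known comparison with the symmetrized chain [12]. Random projections were used to sketch commute times of a known graph in [13]. Iteration with bounded delays is classical [14].

3. **Robust statistics.** Idea 1 combines the classical median-of-means estimator with Lepski-type adaptation; see [10].

### A.1 Useful Facts and Results

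**Fact 1.** If $Y\sim\mathrm{Bin}(m,p)$, then $\mathbb P(|\sqrt Y-\sqrt{mp}|>\sqrt\iota)\le2e^{-\iota}$. This follows from Chernoff's bound and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. Chernoff's bound also gives $\mathbb P(\chi_J^2/J\notin[\frac12,2])\le2e^{-J/16}$.

**Fact 2.** Let $Y_t\in[-\frac12,\frac12]$ be a finite adapted sequence, let $\omega_t\in[0,1]$ be predictable, and let $\mathbb E_t$ denote expectation given the past. With probability at least $1-2e^{-\iota}$,
$$\sum_t\omega_t\mathbb E_tY_t-\iota\le\sum_t\omega_t(Y_t+Y_t^2)\le\sum_t\omega_t\mathbb E_t[Y_t+3Y_t^2]+\iota .$$

*Proof.* For $|y|\le\frac12$, we have $e^{-y-y^2}\le1-y$ and $e^{y+y^2}\le1+y+3y^2$. Hence $\exp(\mathbb E_tY_t-Y_t-Y_t^2)$ and $\exp(Y_t+Y_t^2-\mathbb E_t[Y_t+3Y_t^2])$ have conditional mean at most one. By Jensen's inequality, so do their $\omega_t$-th powers. Apply Markov's inequality to the two products. ∎

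**Fact 3** ([11, Chapter 2]). For a finite irreducible chain $M$, let $h(u,s)$ be the mean hitting time of $s$ from $u$, with $h(s,s)=0$. Let $d(s,u)=h(s,u)+h(u,s)$ be the commute time. Both $h$ and $d$ satisfy the triangle inequality, and
$$(\mathrm{Id}-M)\,h(\cdot,s)=1-\mathbf 1_s/\pi(s).\tag{8}$$
Started at $s$, the chain hits $u\ne s$ before returning to $s$ with probability $1/(\pi(s)d(s,u))$. Reversibility is not required.

Below, $C$ is a universal constant that may change between lines. We extend the data process beyond time $T$ when convenient. Note that $\iota\ge\max\{4,\log_2T+2\}$.

## Appendix B. Analysis of the Reward Estimator

**Lemma 1.** *With probability at least $1-|\mathcal X|Te^{-\iota}$, every $x$ with $N(x)\ge J$ satisfies*
$$|\hat R(x)-R(x)|\le C\nu^{-1/2}\bar\sigma\big(\sqrt{\varepsilon_R}+\sqrt{J/N(x)}\big).$$

*Proof.* The clean rewards and corruption coins at successive visits to $x$ are i.i.d. Call a block of stage $i$ *bad* if it contains a corrupted sample, or if its clean average differs from $R(x)$ by more than $b_i$.

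In an admissible stage, the first event has probability at most $\frac12-\nu$. The second has probability at most $\nu/2$, by Chebyshev's inequality. Hoeffding's inequality shows that fewer than half the blocks are bad, except with probability $e^{-J\nu^2/2}\le e^{-\iota}$. After a union bound, $|m_i-R(x)|\le b_i$ for all pairs and all completed admissible stages.

Let $i_*$ be the last completed admissible stage. The first variant has error at most $b_{i_*}$. In the second, no projection is active through stage $i_*$, since $|m_i-m_{i-1}|\le3b_i$. Later stages move the estimate by at most $\sum_{i>i_*}3b_i=3b_{i_*}$. In both variants the error is at most $4b_{i_*}$.

Stage $i_*+1$ is either inadmissible or incomplete. In the first case $4^{-i_*}<16\varepsilon_R$, and in the second $4^{-i_*}<6J/N(x)$. ∎

## Appendix C. Proof of Theorem 1

Assume (6) with $C_0$ sufficiently large. For $f:\mathcal S\to\mathbb R$ and $x=(s,a)$, write
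$$\mathcal Df(x)=P_xf-f(s),\qquad\Gamma f(x)=P_x(f-f(s))^2=\mathcal D(f^2)(x)-2f(s)\mathcal Df(x).$$
Throughout, $d$ is the commute time of the sampling chain $M$.

### Step 1: The Geometry of the Sampling Chain

**Lemma 2 (Commute time across a transition).** *We have $d\le16\tau/\lambda$. Moreover, there is $\phi:\mathcal S\to[0,8\tau/\lambda]$ such that*
$$P_xd(s,\cdot)\le4/\lambda-\mathcal D\phi(x)\qquad\text{for all }x=(s,a).$$

*Proof.* Under (I), $d(s,u)\le1/\pi(s)+1/\pi(u)\le2/\lambda$, so we can take $\phi=0$.

Under (M), let $M^*$ be the time reversal of $M$. Let $\tilde h,\tilde d$ be the hitting and commute times of $\tilde M=(M+M^*)/2$. The form $\mathcal B(f,g)=\langle f,(\mathrm{Id}-\tilde M)g\rangle_\pi$ is symmetric and positive semidefinite, and $\mathcal B(f,f)=\langle f,(\mathrm{Id}-M)f\rangle_\pi$.

Put $f=h(\cdot,s)-h(\cdot,u)$ and $\tilde f=\tilde h(\cdot,s)-\tilde h(\cdot,u)$. By (8),
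$$\mathcal B(f,f)=\mathcal B(f,\tilde f)=d(s,u),\qquad\mathcal B(\tilde f,\tilde f)=\tilde d(s,u).$$
Cauchy–Schwarz gives $d\le\tilde d$.

Let $v(s)=\sum_z\pi(z)\tilde h(z,s)$. By (8), $\mathcal B(\tilde h(\cdot,s),\tilde h(\cdot,u))=v(s)-\tilde h(u,s)$. This expression must be symmetric in $s$ and $u$, so
$$d(s,u)\le\tilde d(s,u)=2\tilde h(u,s)+v(u)-v(s).\tag{9}$$

Equation (8) also gives $\sum_u\tilde M(s,u)\tilde h(u,s)=1/\pi(s)-1$. Therefore
$$\sum_uM(s,u)\tilde h(u,s)\le\frac2{\pi(s)}-2,\tag{10}$$
and the same holds for $M^*$. Since $P_x\le M(s,\cdot)/\mu(a|s)$, we get $P_x\tilde h(\cdot,s)\le2/\lambda$. Averaging (9) then yields $P_xd(s,\cdot)\le4/\lambda+\mathcal Dv(x)$.

It remains to bound $\tilde h$. Fix $z$ and let $g=\tilde h(\cdot,z)$. Since $g(u)-g(s)\le\tilde h(u,s)$, both $Mg-g$ and $M^*g-g$ are at most $2/\pi-2$, by (10). Their sum is at least $-2$, by (8). Hence $\|Mg-g\|\le2/\lambda$.

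Any two rows of $M^\tau$ are within $1/2$ in total variation. Writing $\mathrm{osc}=\max-\min$, we obtain
$$\mathrm{osc}(g)\le\mathrm{osc}(M^\tau g)+4\tau/\lambda\le\tfrac12\mathrm{osc}(g)+4\tau/\lambda .$$
As $g(z)=0$, this gives $\tilde h\le8\tau/\lambda$. Take $\phi=8\tau/\lambda-v$. ∎

For an interval $I$ of times, let $N_I(\cdot)$ count visits during $I$. Put $\Lambda_I(s)=N_I(s)/\pi(s)$ and $\Lambda_I(x)=N_I(x)/\lambda(x)$. Call a visit to $s$ an *escape to $u$* if the chain then hits $u$ before returning to $s$. Let $E_I(s,u)$ count such visits in $I$.

**Lemma 3 (Constructing a good event).** *With probability at least $1-4|\mathcal X|^2T^2e^{-\iota}$, the following hold for all intervals $I\subset[0,T)$, states $s\neq u$ and actions $a$.*

- (a) $|\sqrt{E_I(s,u)}-\sqrt{\Lambda_I(s)/d(s,u)}|\le\sqrt\iota$.
- (b) $|\sqrt{\Lambda_I(s)}-\sqrt{\Lambda_I(u)}|\le3\sqrt{\iota\, d(s,u)}$.
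- (c) $|\sqrt{\Lambda_I(s,a)}-\sqrt{\Lambda_I(s)}|\le\sqrt{\iota/\lambda}$.
- (d) *If $|I|=n$, then $\Lambda_I(s)$ and $\Lambda_I(s,a)$ lie in $[n/2,2n]$.*

*Proof.* Along successive visits to $s$, the indicators of escape to $u$ are i.i.d., by the strong Markov property. So are the indicators of playing $a$. Apply Fact 1 to every consecutive block among the first $T$ terms of each sequence. With Fact 3, this gives (a) and (c).

Escapes from $s$ to $u$ and from $u$ to $s$ alternate, so their counts in $I$ differ by at most one. Thus (a) implies (b).

Finally, $\sum_u\pi(u)\Lambda_I(u)=|I|$. When $|I|=n$, parts (b) and (c) and Lemma 2 show that $\sqrt{\Lambda_I(s)}$ and $\sqrt{\Lambda_I(s,a)}$ are within $13\sqrt{\iota\tau/\lambda}\le\sqrt n/4$ of $\sqrt n$. ∎

In particular, $\lambda n/2\le N_{\min}\le2\lambda n$ on this event.

**Lemma 4 (Accuracy of the learned distance).** *On the event of Lemma 3, except with additional probability $2|\mathcal X|^2e^{-\iota}$,*
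$$\lambda d(s,u)\le\rho(s,u)\le C\iota^3\lambda d(s,u)\qquad\text{for all }s,u.$$

*Proof.* Fix $s\ne u$ and abbreviate $d=d(s,u)$. Let
$$p_I(s)=\frac{N_I(s)}{N(s)}=\frac{\Lambda_I(s)}{\Lambda_{[0,n)}(s)},\qquad\Sigma=\sum_{I\in\mathcal I}(p_I(s)-p_I(u))^2 .$$
Given the state sequence, $\|\psi(s)-\psi(u)\|_2^2$ has the law of $\Sigma\chi_J^2/J$. It lies in $[\Sigma/2,2\Sigma]$ except with probability $2e^{-\iota}$. By (4), it suffices to prove
$$\frac{d}{10\iota n}\le\Sigma\le\frac{288\iota^2d}{n}.$$

For the upper bound, apply Lemma 3(b) to $I$ and to $[0,n)$. This gives
$$|\sqrt{p_I(s)}-\sqrt{p_I(u)}|\le\frac{6\sqrt{\iota d}}{\sqrt{\Lambda_{[0,n)}(s)}}\le\sqrt{72\iota d/n}.$$
Hence $(p_I(s)-p_I(u))^2\le(144\iota d/n)(p_I(s)+p_I(u))$. Each scale contributes at most $288\iota d/n$ to $\Sigma$, and there are at most $\iota$ scales.

For the lower bound, split the visits to $s$ in $[0,n)$ into maximal runs uninterrupted by $u$. By Lemma 3(a,d), the number of runs is at most $4n/d+2\iota+1\le5n/d$. The time span of each run is a disjoint union of at most $2\iota$ dyadic intervals. We obtain at most $10\iota n/d$ intervals on which $p_I(u)=0$, and whose values $p_I(s)$ sum to one. Cauchy–Schwarz gives the lower bound. ∎

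### Step 2: Progress of the Clocks

**Lemma 5.** *On the events of Lemmas 3 and 4, every clock reaches $K$.*

*Proof.* Let $\mathsf k_t$ denote the clocks just before sample $t$. Suppose $\mathsf k_T(y_1)<K$ for some pair $y_1$. We trace the causes of this delay backward from $t_0=T$.

Given $y_i$ and $t_{i-1}$, let $t_i$ be the last time in $[n,t_{i-1})$ at which a sample of $y_i$ was rejected. If there is no such time, put $t_i=n$ and $m=i$, and stop. Otherwise, choose a pair $y_{i+1}$ that caused the rejection. Such a pair exists because all clocks met in this construction are below $K$. Writing $u_i$ for the state of $y_i$, we have
$$g_i:=\mathsf k_{t_i}(y_i)-\mathsf k_{t_i}(y_{i+1})\ge\max\{1,\rho(u_i,u_{i+1})\}.$$

The intervals $I_i=[t_i,t_{i-1})$ partition $[n,T)$. Let $A_i$ be the number of accepted samples of $y_i$ in $I_i$, so that $N_{I_i}(y_i)\le A_i+1$. Telescoping gives
$$\sum_{i\le m}A_i+\sum_{i<m}g_i=\mathsf k_T(y_1)\le K-1.$$
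It follows that $m\le K$ and $\sum_iN_{I_i}(y_i)\le K$. By Lemmas 3(c) and 4,
$$S:=\sum_i\Lambda_{I_i}(u_i)\le\frac{4\iota K}{\lambda},\qquad D:=\sum_{i<m}d(u_i,u_{i+1})\le\frac K\lambda .$$

Now merge the intervals in adjacent pairs: replace $(I_{2j-1},u_{2j-1})$ and $(I_{2j},u_{2j})$ by $(I_{2j-1}\cup I_{2j},u_{2j-1})$. By the triangle inequality, $D$ does not increase. Lemma 3(b) implies
$$\Lambda_I(u)\le(1+1/\iota)\Lambda_I(u')+18\iota^2d(u,u'),$$
so one pass of merging increases $S$ to at most $(1+1/\iota)S+18\iota^2D$.

After at most $\iota$ passes, one interval remains. Therefore
$$\Lambda_{[n,T)}(u_1)\le e\,(4\iota+18\iota^3)K/\lambda<60\iota^3K/\lambda\le n/2.$$
This contradicts Lemma 3(d). ∎

### Step 3: Bounding the Tracking Error

Whenever the planning phase runs, $\theta\le1/4$ and $\eta\le1$. The definitions also give $\zeta\le\alpha_\ell/2$, $L+1\le\iota$, $w_L\ge4H$ and $\sum_\ell w_\ell\le16H$. Define
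$$\kappa=(L+1)\theta,\qquad\beta=\kappa+128H\varepsilon_P,\qquad\xi(x)=48\eta(L+1)\,P_x[1+\rho(s,\cdot)].$$

On the events of Lemmas 3 and 4, we have $K\ge\lambda T/(C\iota^3)$ and $\eta\le CH\iota^4/(\lambda T)$. By (6), the planning phase does run, and
$$\kappa\le C\iota^{7/2}\sqrt{\frac H{\lambda T}}\le10^{-4},\qquad\zeta\,(1+\max\rho)\le\frac12,\qquad c_{K-1}\le\frac2T\le\beta.\tag{11}$$

Lemmas 2 and 4 give $\xi\le C\eta\iota^4-\mathcal DB$, where $B$ is a multiple of $\phi$ with $0\le B\le C\eta\iota^4\tau$. Using (6) again, and $B\ge0$, we obtain
$$\xi(x)\le\frac1{100}+B(s)-\gamma P_xB,\qquad0\le B\le\frac H{100}.\tag{12}$$
This inequality telescopes. For every policy and every initial pair,
$$\mathbb E\sum_{j\ge0}\gamma^j\xi(x_j)\le H/50.\tag{13}$$
In particular, $\xi\le H/50$.

Call a sequence $f$ *$A$-slow* if $f_0=0$ and $\|f_{k+1}-f_k\|\le A\eta c_k$ for all $k$.

**Lemma 6 (Deterministic bounds on the iterates).** *The following hold at each state, for all rounds it has reached.*

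- (a) $V=\sum_\ell\mathsf E_\ell F^\ell$.
- (b) $|V_k|\le4H$, $|F_k^\ell|\le w_\ell$ and $|\Psi_k|\le72\kappa H$.
- (c) $F^\ell$ *is $3$-slow, and $\Psi$ is $72\kappa$-slow.*

*Proof.* Set all sequences to zero at index $-1$. For $\ell<L$, put $\Delta=W^\ell-W^{\ell+1}$. The recursions for the running averages give
$$\Delta_k-(1-\alpha_\ell)\Delta_{k-1}=\tfrac{\alpha_\ell}2(V_k-W^{\ell+1}_{k-1})=W^{\ell+1}_k-W^{\ell+1}_{k-1}=\alpha_\ell F^\ell_k.\tag{14}$$
Thus $\Delta=\mathsf E_\ell F^\ell$. Summing over $\ell$ proves (a), because $W^0=V$ and $W^L=\mathsf E_LF^L$.

Since $\zeta\le\alpha_\ell/2$, a geometric sum gives
$$(\mathsf E_\ell c)_k\le\frac{\alpha_\ell(1-\zeta)}{\alpha_\ell-\zeta}\,c_k\le2c_k.\tag{15}$$
Averaging commutes with taking differences, so $\mathsf E_\ell$ maps $A$-slow sequences to $2A$-slow sequences.

By (2), $V$ is $1$-slow, and $|V_k|\le\eta/\zeta=4H$. Hence $W^\ell$ is $2$-slow and $F^\ell$ is $3$-slow. Equation (14) gives $|F^\ell_k|\le w_\ell$ for $\ell<L$, while $|F^L_k|\le4H\le w_L$. It follows that $\Phi^\ell$ is $12$-slow and bounded by $24H$. The claims about $\Psi$ follow from (5). ∎

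**Lemma 7.** *On the events of Lemmas 3 and 4, except with additional probability $2|\mathcal X|Te^{-\iota}$, every $x$ and $k<K$ satisfy*
$$-\beta-c_k\xi(x)\ \le\ Q_k(x)-r(x)-\gamma P_xV_k\ \le\ \beta+c_k\xi(x)+3\gamma\theta\sum_\ell\frac{(\mathsf E_\ell\Gamma F^\ell)_k(x)}{w_\ell}.\tag{16}$$

*Proof.* Condition on the first phase, and fix $x=(s,a)$, $\ell$ and $k$. Consider the sample accepted at $x$ in round $j\le k$. Let $\tilde F_j(u)=F^\ell_{\mathsf k(u)}(u)$ be the table held at that moment, so that $Z_j=\tilde F_j(s')-F^\ell_j(s)$.

Both the acceptance decision and $\tilde F_j$ are determined before $s'$ is drawn. Also, $|\theta Z_j/w_\ell|\le1/2$ always, by Lemma 6. Apply Fact 2 over the times $t\in[n,T)$, with $Y=\theta Z_j/w_\ell$ and weight $(1-\alpha_\ell)^{k-j}$ at these samples, and weight zero at all others. Multiply the result by $\alpha_\ell w_\ell/\theta=\theta/\iota$. With $\varphi(z)=z+3\theta z^2/w_\ell$, we get
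$$\big(\mathsf E_\ell[\mathbb E_jZ_j]\big)_k-\theta\le G^\ell_k(x)\le\big(\mathsf E_\ell[\mathbb E_j\varphi(Z_j)]\big)_k+\theta$$
whenever round $k$ is completed. Here $\mathbb E_j$ is the conditional expectation just before the draw. Take a union bound over the at most $|\mathcal X|T$ triples $(x,\ell,k)$.

The rest of the argument is pathwise. By Lemma 5, all rounds are completed. The conditional law of $s'$ is within $\varepsilon_P$ of $P_x$ in total variation. The function $\varphi$ is $4$-Lipschitz on $[-2w_\ell,2w_\ell]$, and $Z_j$ ranges over an interval of length $2w_\ell$. Replacing the conditional law by $P_x$ therefore changes either expectation by at most $8w_\ell\varepsilon_P$.

The acceptance rule ensures $|\mathsf k(u)-\mathsf k(s)|\le1+\rho(s,u)$ at all times, and $\mathsf k(s)=j$ when our sample is accepted. By (11), $c_i\le2c_j$ for every $i$ between $j$ and $\mathsf k(u)$. Lemma 6(c) then gives
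$$|\tilde F_j(u)-F_j^\ell(u)|\le6\eta c_j(1+\rho(s,u)).$$
So replacing $\tilde F_j$ by $F^\ell_j$ changes either expectation by at most $24\eta c_jP_x[1+\rho(s,\cdot)]$.

After both replacements, the two expectations equal $\mathcal DF_j^\ell(x)$ and $\mathcal DF^\ell_j(x)+3\theta\,\Gamma F^\ell_j(x)/w_\ell$. Average over $j$ using (15), sum over $\ell$ using Lemma 6(a), and multiply by $\gamma$. ∎

From now on we work on the event where (16) holds. Let $g(x)=\beta(200+24\xi(x))$.

**Lemma 8 (The variance term telescopes).** *For all $x=(s,a)$ and $k<K$,*
$$Q_k(x)-\Psi_k(s)\le r(x)+g(x)+c_k\xi(x)+\gamma P_xU_k.\tag{17}$$

*Proof.* Fix $x$, and put
$$e_k=r(x)-\beta-\xi(x)+\gamma P_xV_k-V_k(s).$$
By (16), $e_k\le Q_k(x)-V_k(s)$. We claim that $e_k\le c_k$ for all $k$. This is true for $k=0$. If it holds for $k$, then (2) gives $V_{k+1}(s)-V_k(s)\ge\eta e_k$. No coordinate of $V$ rises by more than $\eta c_k$, so
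$$e_{k+1}\le(1-\eta)e_k+\gamma\eta c_k\le(1-\eta/H)c_k\le c_{k+1}.$$
This proves the claim. Since $|V_k|\le4H$, it follows that
$$\gamma\mathcal DV_k(x)\le m:=5+\beta+\xi(x).$$
By averaging, the same bound holds for every $W^\ell_k$.

If $z\le m$, then $|z|\le2m-z$. Therefore
$$\gamma|\mathcal DF^\ell_k(x)|\le q_\ell\big(4m-\gamma\mathcal D(V_k+W^{\ell+1}_k)(x)\big).$$
Using the identity for $\Gamma$ and $|F^\ell_k|\le w_\ell$, we obtain, at $x$,
$$\frac{\gamma\,\Gamma F_k^\ell}{w_\ell}\le\frac{\gamma\,\mathcal D((F_k^\ell)^2)}{w_\ell}+2\gamma|\mathcal DF^\ell_k|\le8m-\gamma\mathcal D\Phi^\ell_k .$$
The last term of (16) is thus at most
$$24\kappa m-\mathcal D\Psi_k(x)\le24\kappa m+72\kappa+\Psi_k(s)-\gamma P_x\Psi_k.$$
Finally, $\beta+24\kappa m+72\kappa\le g(x)$, because $\kappa\le\min\{\beta,10^{-4}\}$. ∎

### Step 4: Bounding the Planning Error

In this step, the subscript $r$ denotes values in the MDP with rewards $r$.

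**Lemma 9.** *We have $\|Q_{K-1}-Q_r^*\|\le300\beta H$ and $\|V_r^*-V_r^{\hat\mu}\|\le300\beta H$.*

*Proof.* **Lower bound on the iterates.** Let $X_k=V_k+c_k(H+B)$, and let $x=(s,a)$ with $a$ optimal at $s$. By (2),
$$V_{k+1}(s)\ge\min\{V_k(s)+\eta c_k,\ (1-\eta)V_k(s)+\eta Q_k(x)\}.$$
Note that $(c_k-c_{k+1})(H+B)\le\eta c_k/2$. If the first term attains the minimum, then $X_{k+1}(s)\ge X_k(s)$. Otherwise, (16) gives
$$X_{k+1}(s)\ge(1-\eta)X_k(s)+\eta\Big[r(x)-\beta+\gamma P_xX_k+c_k\big(\tfrac12+B(s)-\gamma P_xB-\xi(x)\big)\Big].$$
The coefficient of $c_k$ is positive by (12). Since $X_0\ge H\ge V_r^*$, induction gives $X_k\ge V^*_r-\beta H$. Hence
$$V_k\ge V_r^*-\beta H-2c_kH.\tag{18}$$
Together with (11), (13) and (16), this yields $Q_{K-1}\ge Q^*_r-5\beta H$.

**Upper bound on the iterates.** Now let $x=(s,a_k(s))$. By (2),
$$V_{k+1}(s)\le\max\{V_k(s)-\eta c_k,\ (1-\eta)V_k(s)+\eta Q_k(x)\}.$$
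For any $D:\mathcal S\to[0,H]$, put $X_k=U_k-c_kD$. The sequence $\Psi$ is $\frac1{100}$-slow, and $(c_k-c_{k+1})D\le\eta c_k/4$. If the first term attains the maximum, then $X_{k+1}(s)<X_k(s)$. Otherwise, (17) gives
$$X_{k+1}(s)\le(1-\eta)X_k(s)+\eta\big[r(x)+g(x)+\gamma P_xX_k+c_k\,\xi_D(x)\big],\tag{19}$$
where
$$\xi_D(x)=\xi(x)+\frac1{100}+\gamma P_xD-D(s)+\frac{D(s)}{4H}.$$

Take $D=H/4+B$. By (12), $\xi_D\le0.02-0.25+0.065<0$. Let $V^+,Q^+$ be the optimal values for the rewards $r+g$. By (13), they exceed $V_r^*,Q_r^*$ by at most $201\beta H$. Since $X_0\le0\le V^+$, induction gives $X_k\le V^+$. Thus
$$U_k\le V^++c_kH/2.\tag{20}$$
Substituting this into (17) yields $Q_{K-1}\le Q^++73\beta H\le Q_r^*+274\beta H$.

**The policy.** Take $D=H$. Then $\xi_D\le\xi$, and $X_k=U_k-c_kH$ is the sequence used to define $j(s)$. By (18), (20) and Lemma 6(b),
$$V^*_r(s)-76\beta H\le X_K(s)\le X_{j(s)+1}(s)\le V_r^*(s)+201\beta H-c_{j(s)+1}H/2.\tag{21}$$
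Therefore $c_{j(s)}\le2c_{j(s)+1}\le1108\beta$ for every $s$.

Let $\bar V\ge0$ be the value of $\hat\mu$ for the rewards $r+g+1108\beta\xi$. By (13), $\bar V\le V^{\hat\mu}_r+224\beta H$. Put
$$\Delta=\max_s\max_{0\le k\le K}\big(X_k(s)-\bar V(s)\big),$$
and suppose $\Delta>0$. Since $X_0<0$, the maximum is attained at some $s$ with $k=j(s)+1$. At that state $X_{j(s)+1}(s)\ge X_{j(s)}(s)$, so (19) must hold in round $j(s)$, with $x=(s,\hat\mu(s))$. Subtracting the Bellman equation of $\bar V$ gives
$$\Delta\le(1-\eta)\Delta+\eta\gamma\Delta<\Delta,$$
a contradiction. Hence $X_K\le\bar V$, and (21) gives $V_r^*-V_r^{\hat\mu}\le300\beta H$. ∎

**Finite-Time Rates (Proof of Theorem 1).** The failure probabilities in Lemmas 1, 3, 4 and 7 sum to at most $9|\mathcal X|^2T^2e^{-\iota}\le\delta$. Outside these failures, $N(x)\ge\lambda T/4\ge J$ for every $x$. Lemma 1 then gives
$$\Delta_R:=\|\hat R-R\|\le C\nu^{-3/2}\bar\sigma\Big(\sqrt{\varepsilon_R}+\sqrt{\iota/(\lambda T)}\Big).$$

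By Lemma 9 and the final clipping, both errors in the MDP with rewards $\hat R$ are at most $2\|\hat R\|H\min\{1,300\beta\}$. Replacing $\hat R$ by $R$ changes the value of any policy by at most $H\Delta_R$. Since $\|\hat R\|\le\bar R+\Delta_R$, both errors in the true MDP are at most
$$600\beta\bar RH+4H\Delta_R.$$
Substituting $\beta=\kappa+128H\varepsilon_P$ and (11) proves (7). ∎

## Appendix D. Proof of Theorem 2

We use the two-point method. Suppose two instances have data laws within $1/2$ in total variation, and optimal values that differ by $2\Delta$. Then every estimator has error at least $\Delta$, with probability at least $1/4$, on one of them. By Pinsker's inequality, a KL divergence of at most $1/2$ suffices.

We also use the standard fact that two laws $P,P'$ at total variation distance $v\le\varepsilon$ have a common $\varepsilon$-contamination. Indeed,
$$(1-\varepsilon)\max\{P,P'\}+(\varepsilon-(1-\varepsilon)v)P$$
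is a probability law that dominates both $(1-\varepsilon)P$ and $(1-\varepsilon)P'$.

It suffices to prove the bound separately for each of the four terms, capped at $\bar RH$. All chains below start in stationarity. Unless an attack is specified, the adversary reports the clean sample.

**Step 1 (Reward terms).** Take one state and two actions, played with probabilities $\lambda$ and $1-\lambda$. The second action pays zero. The first has mean $0$ in one instance and mean $\Delta\le\bar R$ in the other. The optimal values differ by $H\Delta$.

For the statistical term, use Gaussian rewards of variance $\bar\sigma^2$, with $\Delta=\min\{\bar R,\bar\sigma/\sqrt{\lambda T}\}$. The KL divergence is $\lambda T\Delta^2/(2\bar\sigma^2)\le1/2$.

For the corruption term, we follow [1, Theorem 3]. Take $\Delta=\min\{\bar R,\bar\sigma\sqrt{\varepsilon_R}\}$. Compare the constant reward $0$ with the reward that equals $\Delta/\varepsilon_R$ with probability $\varepsilon_R$ and is zero otherwise. Both variances are at most $\bar\sigma^2$. The laws are at distance $\varepsilon_R$, so the adversary can make the data laws identical.

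**Step 2 (Transition terms).** We adapt the construction of [7]. Take states $\{0,1\}$ with deterministic rewards $0$ and $\bar R$, and three actions. Let $p=1/(2H)$ and $q=\min\{1/2,p/(2\lambda)\}\ge p$.

At state $0$, actions are played uniformly, and each leads to state $1$ with probability $p$. At state $1$, the actions are played with probabilities $w,w,1-2w$. They lead to state $0$ with probabilities $p(1-\Delta)$, $p(1+\Delta)$ and $q$, where $\Delta\in[0,1]$. The state chain does not depend on $\Delta$, and
$$\pi(1)=\frac{p}{p+2wp+(1-2w)q}\le\frac12 .$$

At $w=1/3$, we have $w\pi(1)=p/(5p+q)\ge\lambda$. By continuity, we can choose $w\le1/3$ with $w\pi(1)=\lambda$. All visitation probabilities are then at least $\lambda$. The second eigenvalue lies in $[0,1-q/3]$, so the mixing time is at most $5/q=\max\{10,20\lambda H\}$.

The first action is optimal at state $1$, and the Bellman equation gives
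$$V^*_\Delta(1)=\bar RH\,\frac{2+\gamma}{2+2\gamma-\gamma\Delta},\qquad V^*_\Delta(1)-V^*_0(1)\ge\frac{\bar RH\Delta}8 .$$

Bounding each Bernoulli KL divergence by the $\chi^2$ divergence, the KL divergence between the data laws for $\Delta$ and $0$ is at most
$$2\lambda T\,\frac{p\Delta^2}{1-p}\le\frac{4\lambda T\Delta^2}{3H}.$$
The choice $\Delta=\frac12\min\{1,\sqrt{H/(\lambda T)}\}$ gives the term $\bar RH^{3/2}/\sqrt{\lambda T}$.

Under (I), take instead $\Delta=\min\{1,2H\varepsilon_P\}$. Corresponding transition laws are then within $p\Delta\le\varepsilon_P$ of each other, so the adversary can make the data laws identical. This gives the term $\bar RH^2\varepsilon_P$.

**Step 3 (Burn-in).** Take states $\{0,1\}$ and two actions, played uniformly. From state $0$, each action leads to state $1$ with probability $4\lambda/(\tau(1-2\lambda))\le5\lambda/\tau$. At state $1$, the first action stays with certainty, and the second leaves with probability $4/\tau$. Then $\pi(1)=2\lambda$. The second eigenvalue lies in $[0,1-2/\tau]$, so the mixing time is at most $\tau$.

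All rewards are zero, except that in one of the two instances the first action at state $1$ pays $\bar R$. The optimal values differ by $\bar RH$, and the data agree unless state $1$ is visited. For $T\le\tau/(20\lambda)$, such a visit has probability at most $2\lambda+5\lambda T/\tau<1/2$. This completes the proof. ∎
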